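\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TA}{\mathrm{TA}}
\newcommand{\FA}{\mathrm{FA}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{When Identification Transfers to Verification:\\ A Threshold at $\exp(d^{1/2+o(1)})$ Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Face representations are trained to name known identities through a linear softmax layer, and are then used to decide whether two images of unseen people match. We determine when the first ability forces the second. Suppose that $c$ log-concave classes in $\R^d$, with arbitrary means and covariances, are identified by a linear classifier with accuracy $a$ and a small relative margin. We prove that once $\log c\ge\sqrt d\,\mathrm{polylog}\,d$, there is a same/not-same test for unseen classes that accepts nearly a fraction $a^2$ of the matching pairs and almost no others. No norm bounds or collapse of the classes are assumed. The exponent is sharp: if $\log c=o(\sqrt d)$, identification can be almost perfect while every test is at chance, even for Gaussian classes.
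\end{abstract}

\section{Introduction}

Much of the value of a deep network lies in tasks for which it was never trained. Face recognition is a clear case. A network learns to name $c$ known people through a linear softmax layer~\cite{deepface,deepid}. The $d$-dimensional representation below that layer is then used to decide whether two images of strangers show the same person. The first task is called \emph{identification} and the second \emph{verification}.

Littwin and Wolf~\cite{lw} studied what makes this transfer succeed. They tied the Joint Bayesian (JB) verifier~\cite{jb} to the Fisher spectrum of the representation. They also introduced the multiverse loss, under which the rank of the representation drops and verification improves, although source accuracy does not. Their bound on the spectrum takes as a hypothesis that the learned classifiers have high Fisher ratios. The underlying questions thus remain: does accurate identification force good verification, and why should the dimension matter?

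We answer these questions for log-concave classes. Each class may have its own shape, its own scale and its own, possibly singular, covariance. The answer is governed by how $d$ compares with $\log^2 c$.
(i) If $\log c\ge\sqrt d\,\mathrm{polylog}\,d$, identification with any fixed relative margin implies verification, both on the source classes and on unseen ones (Thm.~\ref{thm:main},~\ref{thm:transfer}).
(ii) The margin can be dropped if one averages $O(\log^2 d)$ images per person (Thm.~\ref{thm:template}), or if $\log c\ge Cd\log d$.
(iii) It can also be dropped when the classes share a covariance. In that case accuracy alone forces a Fisher spectrum of total size at least of order $\log c/\log d$ (Thm.~\ref{thm:fisher}).
(iv) If $\log c=o(\sqrt d)$ there is no such implication, and log-concavity cannot be omitted (Thm.~\ref{thm:lower}).

The obstacle is that the softmax layer has a separate weight vector for each source class and none for an unseen class. Our proof shows that either a cosine test succeeds in a suitable coordinate system, or the layer is so redundant that a small random part of it can be turned into a verifier. Some alternative to the cosine is unavoidable: JB and cosine scores can be at chance no matter how many classes are identified.

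\section{Related work}

Taigman et al.~\cite{webscale} observed that a narrow bottleneck improves the transfer of face representations, and~\cite{lw} obtained strong results with 51 dimensions. Tadmor et al.~\cite{multibatch} proved that a perfect same/not-same metric yields a perfect linear classifier, and gave a three-point counterexample to the converse. Our results give conditions under which a converse holds.

The closest theory of transfer to new classes is due to Galanti, Gy\"orgy and Hutter~\cite{ggh1,ggh2}, whose model of randomly drawn classes we adopt. Their bounds start from neural collapse, or from the success of a few-shot nearest-center rule, on the source classes. Thus a distance is already known to work there. We start only from the accuracy of a linear layer, and the existence of a working similarity is what has to be proved. Stochastic separation theorems~\cite{gorban} go in the other direction, deducing separability from a log-concave model of the data.

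Several of our tools are borrowed. The comparison between log-concave and Gaussian vectors is due to Eldan and Lehec~\cite{el} and to Bizeul and Klartag~\cite{bk}. The coordinates in Lemma~\ref{lem:frame} are a variant of those of Tyler~\cite{tyler} and Forster~\cite{forster}, with matrix square roots as in Gaussian Wasserstein barycenters~\cite{ac}. Comparing a score against background samples is common in speaker and face recognition~\cite{tnorm,wht}. The fact that distances resolve a separation of $d^{1/4}$ between means is classical for Gaussian mixtures~\cite{ak}.

\section{Preliminaries and notation}

\begin{table}[t]
\centering
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\
\hline
$c$, $d$ & Number of source classes; dimension of the representation.\\
$P_y$, $\mu_y$, $P$ & Law of class $y$; its mean; the uniform mixture of all classes.\\
$\ell_j(x)$, $g_{yj}(x)$ & The logit $f_j^\top x+b_j$; the gap $\ell_y(x)-\ell_j(x)$.\\
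$\kappa$, $a_y$, $a$ & Relative margin; accuracy on class $y$; mean accuracy.\\
$\delta$, $\lambda$ & A tolerance in $(0,1/4)$; a large constant times $\log(3d)$.\\
$G_Q$ & A centered Gaussian vector with the covariance of the law $Q$.\\
$C$ & An absolute constant that may change between occurrences.\\
\hline
\end{tabular}
\caption{Main symbols.}
\label{tab:terms}
\end{table}

Tab.~\ref{tab:terms} collects the notation. The classes $P_1,\dots,P_c$ are log-concave probability measures on $\R^d$, meaning that each has a log-concave density on some affine subspace. This property is preserved by products, by affine maps and by conditioning on convex sets.

A sample $x$ of class $y$ is \emph{identified with margin} $\kappa\in[0,1)$ if
\begin{equation}\label{eq:margin}
g_{yj}(x)>\kappa\,\E_{P_y}|g_{yj}|\qquad\text{for all }j\ne y .
\end{equation}
Let $a_y$ be the probability of this event and $a=\frac1c\sum_y a_y$. For $\kappa=0$ this is the ordinary accuracy. For $\kappa=0.01$, the correct logit must lead each rival by one percent of their average gap. The definition does not depend on the scale of the weights or on the choice of coordinates.

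A \emph{verifier} is a function $T:\R^d\times\R^d\to\{0,1\}$. Its true and false accept rates are
\[
\TA(T)=\frac1c\sum_y\E_{P_y\otimes P_y}T,\qquad \FA(T)=\E_{P\otimes P}T .
\]
It has \emph{size} $s$ if it is computed by a Boolean circuit of fan-in two with at most $s$ nodes, whose inputs are polynomial inequalities of degree at most four in $(x,x')$. Thresholded JB and cosine scores have constant size. Size matters because the rule ``both images receive the same label'' verifies the source classes trivially, but has size at least of order $c$ and need not generalize.

We use three known facts.
\begin{itemize}
\item[(F1)] \cite{cw} If $X$ is log-concave and $p$ is a polynomial map of degree $k\in\{1,2\}$ into a normed space, with $\sigma^2=\E\|p(X)\|^2>0$, then $\Pr(\|p(X)\|\le t\sigma)\le Ct^{1/k}$.
\item[(F2)] \cite[Thm.~1.2]{bizeul} If $X\sim Q$ is log-concave of dimension at most $d$, and $h\ge0$ is convex and positively homogeneous, then
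$\lambda^{-1/2}\,\E h(G_Q)\le\E h(X-\E X)\le\lambda^{1/2}\,\E h(G_Q)$.
The earlier version in~\cite[Cor.~1.6]{bk} would change only the powers of $\log d$ below.
\item[(F3)] (Sudakov's inequality and the volume bound~\cite{vershynin}.) Let $G$ be a standard Gaussian in $\R^n$, and let a finite set $V$ satisfy $\E\max_{v\in V}|\ip vG|\le w$. For $0<t\le w$, the set $V$ can be split into at most $\min\{e^{Cw^2/t^2},(Cw/t)^n\}$ parts of diameter at most $t$.
\end{itemize}

The next lemma says that a region containing much of a class also contains much of a slightly shrunken Gaussian.

\begin{lemma}\label{lem:gauge}
Suppose $a_y>0$. Let $Q$ be $P_y$ conditioned on the convex set $\Omega$ defined by Eq.~\ref{eq:margin}, let $\nu$ be its mean, and put
$q(z)=\max_{j\ne y}|\ip{f_y-f_j}{z}|/g_{yj}(\nu)$.
Then $\E q(G_Q)\le2\sqrt\lambda$. If $a_y\ge1/2$, then also $\E q(G_{P_y})\le C\sqrt\lambda$.
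\end{lemma}
\begin{proof}
Let $h(z)=\max_{j\ne y}\ip{f_j-f_y}{z}_+/g_{yj}(\nu)$. The gaps are positive on $\Omega$, so $h(x-\nu)\le1$ there. By (F2), $\E h(G_Q)\le\sqrt\lambda$. The first claim follows from $q(z)\le h(z)+h(-z)$.

Now let $a_y\ge1/2$, and let $\sigma>0$ be the standard deviation under $P_y$ of some linear form $\ip\theta x$. By (F1), $|\ip{\theta}{x-\nu}|\ge\sigma/C$ with $P_y$-probability at least $3/4$, and hence with $Q$-probability at least $1/2$. Therefore $\mathrm{Cov}(P_y)\preceq C\,\mathrm{Cov}(Q)$. The Gaussian expectation of a convex function is monotone in the covariance, which gives the second claim.
\end{proof}

\section{Properties of an identifying representation}

We first trim each class so that all of its samples have comparable gaps.

\begin{lemma}\label{lem:trim}
Let $\Lambda=3\lambda\delta^{-2}\min\{1/\kappa,2d\}$. If $a_y\ge\delta$, there is a convex set $\Omega_y$ with $P_y(\Omega_y)\ge(1-2\delta)a_y$ such that $0<g_{yj}(x')\le\Lambda g_{yj}(x)$ for all $x,x'\in\Omega_y$ and $j\ne y$.
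\end{lemma}
\begin{proof}
We use the notation of Lemma~\ref{lem:gauge}. By that lemma and (F2), $\E_Qq(x-\nu)\le2\lambda$. Hence, with $Q$-probability at least $1-\delta$, we have $g_{yj}(x)\le(3\lambda/\delta)g_{yj}(\nu)$ for all $j$.

There are two lower bounds. Eq.~\ref{eq:margin} gives $g_{yj}(x)\ge\kappa\delta g_{yj}(\nu)$ on all of $\Omega$. Also, for $t=\delta/(2d)$, we have $g_{yj}(x)\ge tg_{yj}(\nu)$ on $\Omega'=(1-t)\Omega+t\nu$. Let $p$ be the density of $Q$ on its affine hull, of dimension $k\le d$. Fradelizi's inequality $p(\nu)\ge e^{-k}\sup p$~\cite{fradelizi} and log-concavity give
\[
Q(\Omega')\ge(1-t)^k\int p(x)^{1-t}p(\nu)^t\,dx\ge(1-t)^ke^{-kt}\ge1-\delta .
\]
Let $\Omega_y$ be the part of $\Omega$ on which the upper bound and the better of the two lower bounds hold.
\end{proof}

In the rest of this section only classes with $a_y\ge\delta$ are considered. We append a coordinate $1$ to $x$ and absorb the biases, so that $\ell_j(x)=\ip{f_j}{x}$ on $\R^n$ with $n=d+1$. Let $Q_y$ be $P_y$ conditioned on $\Omega_y$. Write $\bar\mu_y$ for its mean, $M_y=\E_{Q_y}xx^\top$ and $m_{yj}=g_{yj}(\bar\mu_y)$. Then $m_{yy}=0$, all other $m_{yj}$ are positive, and for $x\sim Q_y$,
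\begin{equation}\label{eq:regular}
m_{yj}/\Lambda\le g_{yj}(x)\le\Lambda m_{yj}\qquad\text{for all }j .
\end{equation}

A \emph{family} is a set $U$ of such classes. Its \emph{mass} is $u=|U|/c$, and $Q_U$ is the uniform mixture of its laws $Q_y$. A \emph{matching pair} of $U$ consists of two independent samples of $Q_y$ for a uniform $y\in U$. We call $U$ \emph{$s$-verifiable} if some random verifier of size $s$ rejects a matching pair with probability at most $\delta$, and accepts a pair from $Q_U\otimes Q_U$ with probability at most $\delta^3u$.

The following lemma provides coordinates in which either many means are short or a cosine test succeeds.

\begin{lemma}\label{lem:frame}
Let $U$ have mass $u$ and let $\varepsilon>0$. There are an invertible matrix $A$ and weights $w_y\in(0,1]$ such that $R_0=\varepsilon(AA^\top)^{1/2}$ and $R_y=(AM_yA^\top)^{1/2}$ satisfy
\begin{equation}\label{eq:frame}
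R_0+\E_{y\in U}\,w_yR_y=I,\qquad \tr(w_yR_y)\le4n .
\end{equation}
Moreover, for $K=(\lambda/(\delta u))^C$, either $|A\bar\mu_y|\le Kn^{1/4}$ for at least a quarter of $U$, or $U$ has a $1$-verifiable subfamily of mass at least $u/\lambda$.
\end{lemma}
\begin{proof}
With $\|\cdot\|_*$ the nuclear norm, choose $A$ to minimize
\[
\E_{y\in U}\,4n\log\Bigl(1+\frac{\|AM_y^{1/2}\|_*}{4n}\Bigr)+\varepsilon\|A\|_*-\log|\det A| .
\]
A minimizer exists because the last two terms together diverge when any singular value tends to $0$ or $\infty$. For any matrix $X$ and symmetric $Y$, the thin singular value decomposition shows that $t\mapsto\|(I+tY)X\|_*$ has derivative $\tr(Y(XX^\top)^{1/2})$ at $0$. Perturbing $A$ to $(I+tY)A$ therefore gives the identity in Eq.~\ref{eq:frame}, with $w_y=(1+\tr R_y/(4n))^{-1}$. Since $\tr(w_yR_y)=4n(1-w_y)$, the trace bound holds and $\E(1-w_y)\le1/4$. So at least half of $U$ has $w_y\ge1/2$, or equivalently $\tr R_y\le4n$.

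Suppose the first alternative fails. Then at least a quarter of $U$ has both $w_y\ge1/2$ and $\|R_y^2\|_F\ge|A\bar\mu_y|^2>K^2\sqrt n$. The numbers $\theta_y=\|R_y^2\|_F/\tr R_y^2$ lie in $[n^{-1/2},1]$. Hence among these classes there is a family $U'$ of mass at least $u/\lambda$ on which $\theta\le\theta_y\le2\theta$ for some $\theta$.

Let $B_y=R_y^2/\|R_y^2\|_F$ and $B=\E_{y\in U'}B_y$. Let $\Pi_y$ project onto the eigenvectors of $R_y$ with eigenvalue above $K$. Eq.~\ref{eq:frame} gives $\E_{U'}\Pi_y\preceq(2\lambda/K)I$. Also $\|(I-\Pi_y)R_y^2\|_F^2\le K^3\tr R_y\le4nK^3$, so $\|(I-\Pi_y)B_y\|_F\le2/\sqrt K$. Thus
\[
\|B\|_F^2=\E_{U'}\tr(B_yB)\le\E_{U'}\|\Pi_yB\|_F+\frac{2\|B\|_F}{\sqrt K}\le\frac{\sqrt{2\lambda}+2}{\sqrt K}\,\|B\|_F ,
\]
which yields $\|B\|_F^2\le12\lambda/K$.

Consider the verifier $|\cos(Ax,Ax')|\ge\delta^3\theta/C$, which has size $1$. For $x\sim Q_y$ put $\hat x=Ax/(\tr R_y^2)^{1/2}$, so that $\E|\hat x|^2=1$. For two samples of class $y$ we have $\E\ip{\hat x}{\hat x'}^2=\theta_y^2$. By (F1) and Markov's inequality, with probability at least $1-\delta$ both $|\ip{\hat x}{\hat x'}|\ge\delta^2\theta/C$ and $|\hat x||\hat x'|\le2/\delta$, and then the pair is accepted.

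For an independent pair from $Q_{U'}$ we have $\E\ip{\hat x}{\hat x'}^2\le4\theta^2\|B\|_F^2$, and $\Pr(|\hat x|\le t)\le Ct$ by (F1). The pair is therefore accepted with probability at most $Ct+C\lambda/(K\delta^6t^4)$. Taking $t=\delta^3u/(C\lambda)$, this is at most $\delta^3u/\lambda$ by the choice of $K$.
\end{proof}

When the means are short, the classifier is redundant: many classes have a rival whose gap is unusually small.

\begin{lemma}\label{lem:redundant}
Let $U$ have mass $u$ and no $1$-verifiable subfamily of mass at least $u/\lambda$. Let $f_0\in\R^n$, $r_j>0$ and $v_j=(f_0-f_j)/r_j$ for $j\in U$. Let $W\ge1$ and $\rho,\eta\in(0,1)$, put $\Gamma=\lambda W/(\delta u\rho\eta)$, and let $N$ be an integer with
\[
\log N\ge C\min\{\sqrt n\,\Gamma^C,\ n\log(n\Gamma)\}.
\]
Let $p(x)$ be the mass of $\{j\in U:|\ip{v_j}{x}|>W\}$. If $Q_y(p\le N^{-2})\ge\rho$ for every $y\in U$, then $m_{yj}\le\eta r_j$ for at least $|U|^2/(32N^2)$ pairs $(y,j)\in U^2$.
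\end{lemma}
\begin{proof}
Let $G$ be a standard Gaussian. Apply Lemma~\ref{lem:frame} with $\varepsilon$ so small that $\varepsilon\,\E\max_{j\in U}|\ip{v_j}{G}|\le1$. The set $U_0=\{y\in U:|A\bar\mu_y|\le Kn^{1/4}\}$ contains at least a quarter of $U$. Draw $j_1,\dots,j_N$ independently and uniformly from $U_0$, and put $q(x)=\max_i|\ip{v_{j_i}}{x}|$.

Call $y\in U$ \emph{good} if $Q_y(q\le W)\ge\rho/2$. The expectation of $Q_y(p\le N^{-2},\,q>W)$ over the draw is at most $4/(uN)$, so each $y$ fails to be good with probability at most $8/(u\rho N)$. With probability at least $1/2$, the fraction of $U$ that is not good is therefore at most $16/(u\rho N)\le1/(8n)$. Fix such a draw. By Eq.~\ref{eq:frame},
\[
\bar R:=R_0+\E_{y\in U}\,w_yR_y\mathbf 1_{\{y\text{ good}\}}\succeq I/2 .
\]

For a good $y$, (F1) gives $\E_{Q_y}q\le CW/\rho$. The vector $A^{-1}R_yG$ has covariance $M_y$, so it is distributed as $G_{Q_y}$ plus an independent standard normal multiple of $\bar\mu_y$. By (F2) and Jensen's inequality, $\E q(A^{-1}R_yG)\le C\lambda W/\rho$. The vector $A^{-1}R_0G$ is distributed as $\varepsilon G$. Using the same $G$ for all classes, the triangle inequality gives
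\[
\E\max_i|\ip{\bar RA^{-\top}v_{j_i}}{G}|=\E q(A^{-1}\bar RG)\le C\lambda W/\rho .
\]

Apply (F3) to the vectors $\bar RA^{-\top}v_{j_i}$ with $t=\eta/(2Kn^{1/4})$. There are fewer than $N/2$ parts, so three of the $N$ draws fall in one part. Since $|\bar R^{-1}A\bar\mu_y|\le2Kn^{1/4}$ on $U_0$, any two of these three, say $y$ and $j$, satisfy $|\ip{v_j-v_y}{\bar\mu_y}|\le\eta$. Moreover,
\[
m_{yj}=\ip{f_y-f_j}{\bar\mu_y}=r_j\ip{v_j-v_y}{\bar\mu_y}+(r_j-r_y)\ip{v_y}{\bar\mu_y}.
\]
Let $y$ be the draw with the middle value of $r$. For one of the other two draws $j$, the last term is nonpositive, and then $m_{yj}\le\eta r_j$.

So with probability at least $1/2$, some ordered pair of distinct draws has the required property. By the union bound, at least a fraction $1/(2N^2)$ of $U_0^2$ has it.
\end{proof}

We can now find a verifiable part in every large family. The gaps of different classes may have entirely different magnitudes, and two further tests are needed to handle this.

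\begin{lemma}\label{lem:weak}
There are $u_0\ge\delta^C/\lambda$ and an integer $N$ with
\[
\log N\le C\min\{\sqrt n\,(\lambda\Lambda/\delta)^C,\ n\log(n\Lambda/\delta)\}
\]
such that, if $c>N^4/\delta$, every family $S$ of mass at least $\delta$ has an $N^C$-verifiable subfamily of mass at least $u_0$.
\end{lemma}
\begin{proof}
Set
\begin{gather*}
L=2\Lambda^4,\qquad W=2\Lambda L,\qquad \eta=\frac1{4L},\qquad k=\lceil\delta^{-4}\rceil,\qquad \alpha=\frac{\delta^9}{16},\\
h=\lceil4/\alpha\rceil,\qquad\rho=\frac\alpha{20},\qquad u_1=\frac{\rho\delta^6}{32h},\qquad u_0=\frac{u_1}\lambda .
\end{gather*}
Take $N$ as in Lemma~\ref{lem:redundant} for $u=u_1$. By enlarging constants, $N$ exceeds any fixed power of $1/\delta$ that is needed below. Put $\tau=N^{-4}$. We may assume that $S$ has no $1$-verifiable subfamily of mass at least $u_0$.

View $(m_{yj})_{y,j\in S}$ as a matrix, and let $e_y$ be the $\lceil\tau|S|\rceil$-th smallest entry of row $y$. It is positive because $\tau|S|>1$. A column $j$ \emph{separates} rows $y$ and $z$ if, with $e=\max(e_y,e_z)$,
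\[
m_{zj}>L(m_{yj}+e)\qquad\text{or}\qquad m_{yj}>L(m_{zj}+e).
\]
Two rows are \emph{close} if fewer than $\tau|S|/2$ columns separate them.

\medskip\noindent
\emph{Case 1: at most a fraction $\delta/(2k)$ of the pairs in $S^2$ are close.}
Draw a set $J$ of $N^5$ independent uniform columns. It misses a given set of density at least $\tau/2$ with probability at most $e^{-N/2}$. Define
\begin{gather*}
D_j(x)=\max_{i\in J}\ell_i(x)-\ell_j(x),\\
\sigma(x,x')=\max_{j\in J}\max\{D_j(x')-\Lambda^2D_j(x),\ D_j(x)-\Lambda^2D_j(x')\}.
\end{gather*}
For $x\sim Q_y$ we have $D_j(x)=g_{yj}(x)-\min_{i\in J}g_{yi}(x)$. If $J$ contains a column with $m_{yi}\le e_y$, then Eq.~\ref{eq:regular} gives
\[
m_{yj}/\Lambda-\Lambda e_y\le D_j(x)\le\Lambda m_{yj}.
\]
Two samples of class $y$ then satisfy $\sigma(x,x')\le\Lambda^3e_y$. Let $x''\sim Q_z$, and suppose that $J$ also contains such a column for $z$, and a column $j$ that separates $y$ and $z$. If $m_{zj}>L(m_{yj}+e)$, then
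\[
\sigma(x,x'')\ge m_{zj}/\Lambda-\Lambda e-\Lambda^3m_{yj}>\Lambda^3e\ge\Lambda^3e_y .
\]
The other kind of separation gives the same conclusion by symmetry.

Draw $x_1,\dots,x_k\sim Q_S$, and accept $(x,x')$ if $\sigma(x,x')<\sigma(x,x_i)$ for all $i$. By exchangeability, an independent pair is accepted with probability at most $1/(k+1)\le\delta^4$. A matching pair is rejected with probability at most $\delta/2+(2k+1)e^{-N/2}\le\delta$. Since $\sigma$ is a maximum of minima of $2|J|^3$ affine functions, the size is $N^C$. So $S$ itself is verifiable.

\medskip\noindent
\emph{Case 2: more pairs are close.}
Then there is a row $z$ such that at least a fraction $\delta/(4k)$ of the rows $y$ are close to $z$ and have $e_y\ge e_z$. For each such $y$, fewer than half of the columns $i$ with $m_{zi}\le e_z$ separate $y$ and $z$. Fix one such column $i$ that fails to separate for at least half of these rows, and let $V$ be the set of rows for which it fails. The mass of $V$ is at least $\delta^2/(8k)\ge\delta^6/16$, and $m_{yi}\le2Le_y$ on $V$.

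Call a column $j$ \emph{exceptional} for $y\in V$ if it separates $y$ and $z$, or if $m_{yj}<e_y$. There are fewer than $2\tau|S|$ such columns. For all other columns and for $x\sim Q_y$,
\begin{equation}\label{eq:profile}
m_{yj}\ge\frac{m_{zj}+e_y}{3L},\qquad
|\ell_i(x)-\ell_j(x)|\le\Lambda\max(m_{yi},m_{yj})\le W(m_{zj}+e_y).
\end{equation}

Sort $V$ by increasing $e_y$ and cut it into consecutive blocks $V_1,\dots,V_h$, each with between $|V|/(2h)$ and $2|V|/h$ members. Let $t_s$ be the largest $e_y$ in $V_s$. Draw a set $J$ of $N^3$ independent uniform columns. The \emph{level} of $x$ is the least $s$ such that
\begin{equation}\label{eq:level}
|\ell_i(x)-\ell_j(x)|\le W(m_{zj}+t_s)\qquad\text{for all }j\in J,
\end{equation}
or $h+1$ if there is none. We claim that $x\sim Q_{V_s}$ has level $s$ with probability at least $1-4\rho$.

By Eq.~\ref{eq:profile}, the level exceeds $s$ only if $J$ contains an exceptional column. This has probability at most $2/N\le\rho$. Suppose that the level is below $s$ with probability greater than $3\rho$. Let $p'(x)$ be the fraction of $j\in S$ that violate the inequality in Eq.~\ref{eq:level} at $s-1$. Given $x$, the level is below $s$ with probability $(1-p'(x))^{N^3}$, which is at most $e^{-N}\le\rho$ when $p'(x)>N^{-2}$. So $Q_{V_s}(p'\le N^{-2})>2\rho$, and
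\[
U=\{y\in V_s:\ Q_y(p'\le N^{-2})\ge\rho\}
\]
contains at least a fraction $\rho$ of $V_s$. Its mass is at least $u_1$.

Apply Lemma~\ref{lem:redundant} to $U$ with $f_0=f_i$ and $r_j=m_{zj}+t_{s-1}$, noting that $p\le p'$. It yields at least $|U|^2/(32N^2)$ pairs with $m_{yj}\le(m_{zj}+t_{s-1})/(4L)$. Since $0<t_{s-1}\le e_y$, Eq.~\ref{eq:profile} shows that all of these pairs are exceptional. There are at most $2\tau c|U|$ exceptional pairs, so $u_1\le64/N^2$. This contradiction proves the claim.

Accept a pair if its two levels agree. This verifier has size $N^C$. On $V$, it rejects a matching pair with probability at most $8\rho\le\delta$, and accepts an independent pair with probability at most $2/h+8\rho\le\alpha$. So $V$ is verifiable.
\end{proof}

\section{Transfer to verification}

A verifier for one family may accept many pairs from outside that family. Two rounds of comparison with background samples repair this.

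\begin{lemma}\label{lem:cohort}
Let $U$ be $s$-verifiable with mass $u$. There is a random verifier of size $s(\delta u)^{-C}$ that rejects a matching pair of $U$ with probability at most $6\delta$, and accepts a pair from $P\otimes P$ with probability at most $\delta u$.
\end{lemma}
\begin{proof}
Let $T$ verify $U$. Put $k_2=\lceil1/(\delta u)\rceil$ and $k_1=\lceil k_2/\delta\rceil\le4/(\delta^2u)$. Draw independent samples $x_i\sim Q_U$ and $x_i'\sim P$, and define
\[
T_1(x,x')=T(x,x')\prod_{i\le k_1}\bigl(1-T(x_i,x')\bigr),\qquad
T_2(x,x')=T_1(x,x')\prod_{i\le k_2}\bigl(1-T_1(x,x_i')\bigr).
\]
We use $p(1-p)^k\le1/k$ twice. Conditioning on $T$ and $x'$ shows that $T_1$ accepts a pair from $Q_U\otimes P$ with probability at most $1/k_1$. Conditioning on $T_1$ and $x$ shows that $T_2$ accepts a pair from $P\otimes P$ with probability at most $1/k_2$. By the union bound, $T_2$ rejects a matching pair with probability at most $\delta+k_1\delta^3u+k_2/k_1\le6\delta$.
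\end{proof}

The main theorem follows. The size of its verifier does not depend on $c$.

\begin{theorem}\label{thm:main}
For $\kappa\in[0,1)$ and $\delta\in(0,1/4)$, let
\[
H=C\min\Bigl\{\sqrt d\,\Bigl(\frac{\log(3d)}{\kappa\delta}\Bigr)^{C},\ d\log\frac{3d}\delta\Bigr\},
\]
where the first term is infinite if $\kappa=0$. Suppose that a linear classifier identifies $c\ge e^H$ log-concave classes in $\R^d$ with margin $\kappa$ and accuracy $a$. Then there is a verifier $T$ of size $e^H$ with
\[
\TA(T)\ge a^2-\delta,\qquad\FA(T)\le\delta .
\]
\end{theorem}
\begin{proof}
Start with the family of all classes with $a_y\ge\delta$. Use Lemma~\ref{lem:weak} to remove verifiable subfamilies until the remaining mass is below $\delta$. At most $1/u_0$ subfamilies are removed. Apply Lemma~\ref{lem:cohort} to each of them, and let $T$ accept when any of the resulting verifiers does. By the value of $\Lambda$ in Lemma~\ref{lem:trim}, the condition $c>N^4/\delta$ holds and $T$ has size $e^H$.

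The masses sum to at most $1$. Hence the expectation of
\[
\FA(T)+\frac1c\sum_{y:\,a_y\ge\delta}\E_{Q_y\otimes Q_y}(1-T)
\]
is at most $\delta+6\delta+\delta$. Fix a realization of $T$ for which this quantity is at most $8\delta$. Since $P_y\ge(1-2\delta)a_yQ_y$ as measures,
\[
\TA(T)\ge\frac{(1-2\delta)^2}{c}\sum_{y:\,a_y\ge\delta}a_y^2-8\delta\ge a^2-13\delta .
\]
Finally, replace $\delta$ by $\delta/13$.
\end{proof}

We turn to unseen classes. A \emph{population} is a probability distribution over classes of images. For a representation $\phi$, a verifier is applied to $(\phi(x),\phi(x'))$. Let $\TA^*$ be its acceptance probability for two images of one fresh class, and $\FA^*$ for images of two independent fresh classes. In the next theorem, both the representation and the classifier may be trained on the source classes.

\begin{theorem}\label{thm:transfer}
Let $\Phi$ be a finite set of maps from images to $\R^d$, such as all networks of a given architecture and precision. Draw
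\[
c\ge e^{2H}+C\delta^{-2}\log(|\Phi|/\zeta)
\]
source classes independently from any population. With probability at least $1-\zeta$, the following holds for all $\phi\in\Phi$. If under $\phi$ the source classes are log-concave and are identified by a linear classifier with margin $\kappa$ and accuracy $a$, then the verifier of Thm.~\ref{thm:main} satisfies $\TA^*\ge a^2-2\delta$ and $\FA^*\le2\delta$.
\end{theorem}
\begin{proof}
Each input of a verifier is a halfspace in dimension at most $Cd^4$, and there are at most $(Cs)^{Cs}$ circuits of size $s$. By Sauer's lemma, verifiers of size $s$ composed with members of $\Phi$ have VC dimension at most $v=C(\log|\Phi|+sd^4\log(2sd))$.

Draw one matching pair from each source class. These pairs are i.i.d., and $\TA$ is the conditional expectation of their acceptance frequency given the classes. Jensen's inequality and the VC bound~\cite{vershynin} give $\E\sup|\TA-\TA^*|\le C\sqrt{v/c}$. Up to a diagonal term of at most $1/c$, $\FA$ is an average, over all ways of pairing the classes, of means over $\lfloor c/2\rfloor$ disjoint pairs. The same bound therefore holds for $\FA$.

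Replacing one class changes each supremum by at most $2/c$. Taking $s=e^H$, McDiarmid's inequality shows that both suprema are at most $\delta$ with probability at least $1-\zeta$.
\end{proof}

Systems often represent a person by the average of several images. A few images are enough to create the margin, so Thm.~\ref{thm:main} and~\ref{thm:transfer} apply to such averages at the $\sqrt d$ threshold, with only ordinary accuracy assumed.

\begin{theorem}\label{thm:template}
Suppose that a linear classifier has ordinary accuracy $a$ on log-concave classes. Replace each class by the law of the average of $k\ge C\delta^{-2}\log^2(3d)$ independent samples. The new classes are log-concave, and the same classifier identifies them with margin $1/4$ and accuracy at least $1-4(1-a)-\delta$.
\end{theorem}
\begin{proof}
All but a fraction $4(1-a)$ of the classes have $a_y\ge3/4$. Fix such a class and a gap $g=g_{yj}$, with standard deviation $\sigma$. A nonconstant log-concave variable is at most its mean with probability at least $1/e$, and its density is at most $1/\sigma$~\cite{lv}. As $P_y(g\le0)\le1/4$, we get $g(\mu_y)\ge(1/e-1/4)\sigma$ and $g(\mu_y)>0$. In the notation of Lemma~\ref{lem:gauge}, it follows that $g(\nu)\le\frac43\E|g|\le Cg(\mu_y)$.

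For the average $\bar x$, that lemma and (F2) give
\[
\E\max_{j\ne y}\Bigl|\frac{g_{yj}(\bar x)}{g_{yj}(\mu_y)}-1\Bigr|\le C\,\E q(\bar x-\mu_y)\le\frac{C\lambda}{\sqrt k}\le\frac\delta2 .
\]
Hence $\E|g_{yj}(\bar x)|\le\frac32g_{yj}(\mu_y)$, and with probability at least $1-\delta$ we have $g_{yj}(\bar x)\ge\frac12g_{yj}(\mu_y)$ for all $j$.
\end{proof}

\section{Fisher spectrum properties}

The JB model gives all classes the same covariance $S_w$. Let $S_b$ be the covariance of the class means, and let $\gamma_1,\dots,\gamma_d$ be the eigenvalues of $S_w^{-1}S_b$. In~\cite[Thm.~6]{lw}, a lower bound on $\sum_k\gamma_k$ is derived from assumed Fisher ratios of several classifiers. The theorem below derives one from the accuracy of a single classifier. It also shows that in this setting a plain distance is a good verifier.

\begin{theorem}\label{thm:fisher}
Suppose that $c$ log-concave classes share a covariance $S_w\succ0$, and that a linear classifier has ordinary accuracy $a\ge3/4$. If $\log c\ge C\log(3d)$, then
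\[
\sum_{k=1}^d\gamma_k\ge\frac{\log c}{C\log(3d)} .
\]
If $\log c\ge C\delta^{-1}\sqrt d\log(3d)$, then a threshold on $|S_w^{-1/2}(x-x')|$ achieves $\TA\ge1-\delta$ and $\FA\le4(1-a)^2+\delta$.
\end{theorem}
\begin{proof}
Change coordinates so that $S_w=I$. Call $y$ good if $a_y\ge1/2$. All but a fraction $2(1-a)$ of the classes are good. For a good class, the mean $\nu_y$ from Lemma~\ref{lem:gauge} satisfies $|\nu_y-\mu_y|\le2$. By that lemma, $\mathcal N(\nu_y,\sigma^2I)$ gives probability at least $1/2$ to the decision region of $y$, where $\sigma^2=1/(C\lambda)$.

For any point $o$, the Cauchy--Schwarz inequality shows that $\mathcal N(o,\sigma^2I)$ gives this region probability at least $\frac14e^{-|\nu_y-o|^2/\sigma^2}$. The regions are disjoint. So a ball of radius $\omega$ contains at most $4e^{(\omega+2)^2/\sigma^2}$ means of good classes. For $\omega^2=\log c/(C\lambda)$ this is at most $4\sqrt c$. Centering the ball at the overall mean gives $\tr S_b\ge(\frac12-4/\sqrt c)\,\omega^2$, which is the first claim.

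For independent samples of classes $y$ and $z$, put $\Delta=|\mu_y-\mu_z|$. Then $|x-x'|^2$ has mean $2d+\Delta^2$. The thin-shell theorem~\cite{kl} states that $\mathrm{Var}|X|^2\le Cd$ for centered log-concave $X$ with identity covariance. It bounds the variance of $|x-x'|^2$ by $C(d+\Delta^2)$. Accept when $|x-x'|^2\le2d+\omega^2/2$. By Chebyshev's inequality, this errs with probability at most $\delta/2$ when $y=z$ or $\Delta>\omega$. The fraction of pairs with $\Delta\le\omega$ is at most $4(1-a)^2+8/\sqrt c$.
\end{proof}

\section{Lower bounds}

Three constructions show that the number of classes and the size of the verifier have the optimal exponent, and that an assumption on the shape of the classes is needed. The first is a standard computation in the JB model.

\begin{theorem}\label{thm:lower}
Fix $\kappa<1$ and let $d\to\infty$.
\begin{enumerate}
\item[(a)] If $\log c=o(\sqrt d)$, there is a population of Gaussian classes with identity covariance in which $c$ random classes are identified with margin $\kappa$ and expected accuracy $1-o(1)$, while every verifier has $\TA^*-\FA^*=o(1)$.
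\item[(b)] If $\log s=o(\sqrt d)$, there is a population of Gaussian classes in which any finite number of random classes are identified with margin $\kappa$ and expected accuracy $1-o(1)$, while every verifier of size $s$ has $\TA^*-\FA^*=o(1)$.
\item[(c)] For each fixed $k$ there is a population of classes, each uniform on $k$ points, in which $\lfloor e^{d/(20k)}\rfloor$ random classes are identified with margin $1/4$ and expected accuracy $1-o(1)$, while every verifier has $\TA^*-\FA^*\le1/k$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Choose $\omega\to\infty$ with $\log c=o(\omega^2)$ and $\omega^2=o(\sqrt d)$. Let $\mu_y\sim\mathcal N(0,\omega^2I/d)$, $P_y=\mathcal N(\mu_y,I)$ and $\ell_j(x)=\ip{\mu_j}{x}$. For $x\sim P_y$, with probability $1-o(1)$, both $\ell_y(x)$ and $\ell_y(\mu_y)$ equal $(1+o(1))\omega^2$, and all $|\mu_j|\le2\omega$. The Gaussian maximal inequality gives
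\[
\E\max_{j\ne y}\bigl(|\ell_j(x)|+|\ell_j(\mu_y)|\bigr)\le C\omega\sqrt{\log(2c)}=o(\omega^2).
\]
Also $\E_{P_y}|g_{yj}|\le|g_{yj}(\mu_y)|+|\mu_y-\mu_j|$. So Eq.~\ref{eq:margin} holds with probability $1-o(1)$.

Two images of a fresh class consist of $d$ independent Gaussian pairs with correlation $r\le\omega^2/d$. Their Kullback--Leibler divergence from an independent pair is $-\frac d2\log(1-r^2)=o(1)$, and Pinsker's inequality applies.

(b) Let $N=s^2d^5$, and choose $\omega$ as in (a) for $N$ classes. Draw $\mu_1,\dots,\mu_N$ as in (a), together with independent uniform unit vectors $u_1,\dots,u_N$. A class of the population is a pair $(i,t)$, with $i$ uniform and $t\sim\mathcal N(0,1)$. Its law and its logit are
\[
\mathcal N(\mu_i+tu_i,\ I-u_iu_i^\top),\qquad
\ell_{i,t}(x)=\ip{\mu_i}{x}+\varepsilon\bigl(2t\ip{u_i}{x-\mu_i}-t^2\bigr).
\]
Its gap to a rival $(i,t')$ is the positive constant $\varepsilon(t-t')^2$. Its gap to a rival $(i',t')$ with $i'\ne i$ tends to $\ip{\mu_i-\mu_{i'}}{x}$ as $\varepsilon\to0$. Averaged over $t$, a sample has law $\mathcal N(\mu_i,I)$. The estimates of (a) thus apply, with $|\mu_i-\mu_{i'}|$ multiplied by $1+|t|$. Choosing $\varepsilon$ small for the given source classes yields the claimed accuracy.

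Now average over $(\mu_i,u_i)$ as well. Two images of one class have the form $(\mu+Z,\mu+Z')$, where $(Z,Z')$ is rotation invariant and independent of $\mu$. The law of $(Z,Z')$ is determined by that of its Gram matrix, which is $X+t^2\mathbf{11}^\top$ for a $2\times2$ Wishart matrix $X$ with $d-1$ degrees of freedom. For independent noise the Gram matrix is $X+\xi\xi^\top$, with $\xi\sim\mathcal N(0,I_2)$. By the local central limit theorem, $(X-\E X)/\sqrt d$ converges to a Gaussian in total variation, so these two laws are at distance $o(1)$. By (a), every verifier is therefore at chance in the averaged population.

Finally, apply the uniform convergence argument of Thm.~\ref{thm:transfer} to the $N$ independent pairs $(\mu_i,u_i)$. With probability $1-o(1)$, all verifiers of size $s$ have rates within $o(1)$ of their averaged rates. Fix a draw for which this and the accuracy bound both hold.

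(c) Take $k$ disjoint blocks of $m=\lfloor d/k\rfloor$ coordinates. Class $y$ is uniform on $\xi_{y1},\dots,\xi_{yk}$, where the $\xi_{yi}$ are independent uniform unit vectors, one in each block. Let $f_y=\sum_i\xi_{yi}$. With probability at least $1-2kc^2e^{-m/8}=1-o(1)$, all gaps $1-\ip{\xi_{yi}}{\xi_{ji}}$ lie in $[\frac12,\frac32]$. Two images lie in different blocks with probability $1-1/k$, whether or not they match. Given this event, matching and independent pairs have the same law.
\end{proof}

Averaging $k$ images in (a) multiplies the correlation by at most $k$. The exponent $1/2$ is therefore also optimal for the averages of Thm.~\ref{thm:template}.

\section{Conclusions}

For log-concave classes, identification with a margin forces verification once the dimension is below $\log^2c$ by a polylogarithmic factor in $d$, and forces nothing when the dimension is far above $\log^2c$. This gives a rigorous reason to prefer a compact representation at a given source accuracy, whichever loss produces it. The result is asymptotic, and its constants are too large to certify existing networks. One case is not settled sharply: for single images, unequal covariances and no margin at all, we place the threshold for $\log c$ only between the orders $\sqrt d$ and $d\log d$.

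{\small
\begin{thebibliography}{99}\itemsep=-1pt

\bibitem{ac} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 43, 2011.

\bibitem{ak} S.~Arora and R.~Kannan. Learning mixtures of separated nonspherical Gaussians. \emph{Ann. Appl. Probab.}, 15, 2005.

\bibitem{tnorm} R.~Auckenthaler, M.~Carey, and H.~Lloyd-Thomas. Score normalization for text-independent speaker verification systems. \emph{Digital Signal Processing}, 10, 2000.

\bibitem{bizeul} P.~Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458, 2026.

\bibitem{bk} P.~Bizeul and B.~Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.

\bibitem{cw} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8, 2001.

\bibitem{jb} D.~Chen, X.~Cao, L.~Wang, F.~Wen, and J.~Sun. Bayesian face revisited: A joint formulation. In \emph{ECCV}, 2012.

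\bibitem{el} R.~Eldan and J.~Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. In \emph{Geometric Aspects of Functional Analysis}, 2014.

\bibitem{forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.}, 65, 2002.

\bibitem{fradelizi} M.~Fradelizi. Sections of convex bodies through their centroid. \emph{Arch. Math.}, 69, 1997.

\bibitem{ggh1} T.~Galanti, A.~Gy\"orgy, and M.~Hutter. On the role of neural collapse in transfer learning. arXiv:2112.15121.

\bibitem{ggh2} T.~Galanti, A.~Gy\"orgy, and M.~Hutter. Generalization bounds for few-shot transfer learning with pretrained classifiers. arXiv:2212.12532.

\bibitem{gorban} A.~N. Gorban, A.~Golubkov, B.~Grechuk, E.~M. Mirkes, and I.~Y. Tyukin. Correction of AI systems by linear discriminants: Probabilistic foundations. arXiv:1811.05321, 2018.

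\bibitem{kl} B.~Klartag and J.~Lehec. Thin-shell bounds via parallel coupling. Preprint, 2025.

\bibitem{lw} E.~Littwin and L.~Wolf. The multiverse loss for robust transfer learning. arXiv:1511.09033, 2015.

\bibitem{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.

\bibitem{deepid} Y.~Sun, X.~Wang, and X.~Tang. Deep learning face representation from predicting 10,000 classes. In \emph{CVPR}, 2014.

\bibitem{multibatch} O.~Tadmor, Y.~Wexler, T.~Rosenwein, S.~Shalev-Shwartz, and A.~Shashua. Learning a metric embedding for face recognition using the multibatch method. arXiv:1605.07270, 2016.

\bibitem{deepface} Y.~Taigman, M.~Yang, M.~Ranzato, and L.~Wolf. DeepFace: Closing the gap to human-level performance in face verification. In \emph{CVPR}, 2014.

\bibitem{webscale} Y.~Taigman, M.~Yang, M.~Ranzato, and L.~Wolf. Web-scale training for face identification. In \emph{CVPR}, 2015.

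\bibitem{tyler} D.~E. Tyler. A distribution-free $M$-estimator of multivariate scatter. \emph{Ann. Statist.}, 15, 1987.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{wht} L.~Wolf, T.~Hassner, and Y.~Taigman. Similarity scores based on background samples. In \emph{ACCV}, 2009.

\end{thebibliography}
}
\end{document}
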